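# Large deviations of quantum dichotomies: arbitrary targets at high error, commuting targets at low error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest rate at which a channel can turn copies of a pair of finite-dimensional states $(\rho_1,\sigma_1)$ into copies of $(\rho_2,\sigma_2)$. The states $\sigma_i$ have full rank and are converted exactly, while the states $\rho_i$ are converted up to an error in trace distance. Lipka-Bartosik *et al.* found this rate in several error regimes for commuting targets, and conjectured that their upper bounds are always attained. With no commutation assumption, we determine the rate when the error tends to one exponentially. For sources with non-zero relative entropy variance we also obtain the high-error moderate deviation expansion. For exponentially small errors we determine the rate for every source and every commuting target. The formulas involve $\alpha$-$z$ Rényi divergences and show that the conjecture is false. The high-error rates are attained by thermal operations, even when source and target both have coherence between energy levels.

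## I. Introduction

### A. Comparing statistical models

A quantum dichotomy is a pair of states describing one system under two hypotheses. One dichotomy is at least as informative as another if a single channel maps the first pair to the second. For commuting pairs, this order is decided by hypothesis testing [2, 3]. For many copies of general pairs, the conversion rate at vanishing error is the ratio of the two relative entropies [4, 5].

Lipka-Bartosik, Chubb, Renes, Tomamichel and Korzekwa [1] studied how the rate depends on the permitted trace-distance error. Their upper bounds hold for all states, but their protocols need a commuting target. For exponentially small errors, their bounds are shown to meet only if the source commutes too. They conjectured that all their upper bounds are achievable [1, Conj. 10].

Berta and Yao [6] later found the strong converse exponent in purified distance. For the trace distance they settled the case of a pure $\rho_2$ and left mixed states open. Cheng, Gao, Li and Qiu [7] have obtained trace-distance strong converse exponents for soft covering, decoupling and related tasks, all in terms of Petz divergences. We will see that dichotomies need a larger family of divergences.

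### B. Quantum thermodynamics

If $\sigma_1$ and $\sigma_2$ are Gibbs states, the problem becomes state conversion under Gibbs-preserving maps. A pair then fails to commute exactly when $\rho_i$ has coherence between energy levels. The protocols of [1] therefore cover coherent inputs but not coherent outputs. Error exponents for the particular task of work extraction are studied in [9].

### C. Summary of results

For full-rank $\sigma_1,\sigma_2$ we determine the optimal rate in three regimes.

| Regime | Error | Solved in [1, 6] | Solved here |
|---|---|---|---|
| Large deviation, high error | $1-e^{-\lambda n}$ | commuting target, or pure $\rho_2$ | every source and target (Theorem 2) |
| Moderate deviation, high error | $1-e^{-\lambda n^a}$, $0<a<1$ | commuting target | every target, source of non-zero variance (Theorem 3) |
| Large deviation, low error | $e^{-\lambda n}$ | source and target both commuting | every source, commuting target (Theorem 4) |

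The proofs rest on two tools. The first describes a dichotomy by parts of its two states, recording their weights and their mutual fidelity. It combines the Schur–Weyl reduction used by Hayashi [11] with the eigenvector overlaps of Nussbaum and Szkoła [12]. A connection between $\alpha$-$z$ divergences and weighted pairs of pure states appears in [13]. The second tool is a totally ordered family of tests, which lets a single measurement serve a whole range of error exponents.

Section II fixes notation, Sec. III states the results, and Sec. IV compares them with earlier bounds. Section V contains the main proofs and Sec. VI lists open problems. Two auxiliary proofs are in the appendices.

## II. Framework

All systems are finite-dimensional and logarithms are natural. We write $T(\rho,\tau)=\frac12\|\rho-\tau\|_1$ and $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$. A *test* is an operator $0\le Q\le 1$. Minimising over tests,
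$$1-T(\rho,\tau)=\min_Q\big[\operatorname{Tr}\rho(1-Q)+\operatorname{Tr}\tau Q\big].\tag{1}$$

### A. Quantum dichotomies

**Throughout, $\sigma_1$ and $\sigma_2$ have full rank and $\rho_2\ne\sigma_2$.** The optimal rate $R_n^*(\epsilon)$ is the largest $m/n$ for which some channel $\mathcal E$ satisfies
$$\mathcal E(\sigma_1^{\otimes n})=\sigma_2^{\otimes m},\qquad T\big(\mathcal E(\rho_1^{\otimes n}),\rho_2^{\otimes m}\big)\le\epsilon .\tag{2}$$

We use the following criterion [2, 3]. A classical pair $(P,P')$ can be converted into a classical pair $(p,q)$, with error $\epsilon$ on the first member and none on the second, if for every randomised test $S$ there is a randomised test $S'$ with
$$P(S')\ge p(S)-\epsilon,\qquad P'(S')\le q(S).\tag{3}$$

A *thermal operation* adds a bath in its Gibbs state, applies an energy-conserving unitary and discards a subsystem. Between states that commute with their Gibbs states, thermal operations achieve every Gibbs-preserving transition to arbitrary accuracy [8].

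### B. Information-theoretic notions

Let $D$ and $V$ denote the relative entropy and its variance. We write $D_i=D(\rho_i\|\sigma_i)$, $V_i=V(\rho_i\|\sigma_i)$ and $C=D_1/D_2$. The $\alpha$-$z$ Rényi divergence [10] is
$$D_{\alpha,z}(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\big(\rho^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\big)^z .\tag{4}$$
It includes the Petz divergence $\overline D_\alpha=D_{\alpha,1}$ and the sandwiched divergence $\widetilde D_\alpha=D_{\alpha,\alpha}$. For commuting states it does not depend on $z$, and we write $D_\alpha(\rho\|\sigma)$. In the variables $s=\alpha/z$ and $t=(1-\alpha)/z$, put
$$g(s,t):=(s+t)\log\operatorname{Tr}\big(\rho^{s/2}\sigma^t\rho^{s/2}\big)^{\frac1{s+t}}=-t\,D_{\alpha,z}(\rho\|\sigma).\tag{5}$$
Finally, let $\kappa_\alpha=\alpha/|1-\alpha|$ and, for $\mu\ge0$,
$$u(\mu;\rho\|\sigma)=\inf_{\beta>1}\big[\widetilde D_\beta(\rho\|\sigma)+\kappa_\beta\,\mu\big].\tag{6}$$
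We abbreviate $u_1(\mu)=u(\mu;\rho_1\|\sigma_1)$ and, if $\rho_1$ has full rank, $w_1(\mu)=u(\mu;\sigma_1\|\rho_1)$.

## III. Results

### A. Variance profile

The fluctuations of a non-commuting target are described by a function of one parameter. Let $\rho=\sum_i\pi_i|i\rangle\langle i|$ and $\sigma>0$. Put $L=\log\rho-\log\sigma-D(\rho\|\sigma)$, with $\log\rho=0$ on $\ker\rho$. For $0<s\le1$ define
$$W(s)=\sum_{i,j}k_s(\pi_i,\pi_j)\,|\langle i|L|j\rangle|^2,\qquad k_s(x,y)=\frac{(x-y)(x^s+y^s)}{2(x^s-y^s)},\tag{7}$$
where $k_s(x,x)=x/s$.

**Lemma 1 (Variance profile).** *For fixed $s\in(0,1]$ and $t\to0$,*
$$g(s,t)=-tD(\rho\|\sigma)+\tfrac12t^2W(s)+O(t^3).\tag{8}$$
*The function $W$ is smooth and convex, and $W(1)=V(\rho\|\sigma)$. For $s<1$ we have $W(s)\le V(\rho\|\sigma)/s$, with equality if and only if $[\rho,\sigma]=0$.*

*Proof.* See Appendix A. Derivatives of $D_{\alpha,z}$ at $\alpha=1$ have been studied before [15, 16], and we include the calculation for completeness.

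### B. Non-commuting quantum dichotomies

Our main result removes the assumption $[\rho_2,\sigma_2]=0$ from [1, Thm. 6].

**Theorem 2 (Large deviation rate, high error).** *For every $\lambda>0$,*
$$\lim_{n\to\infty}R_n^*(1-e^{-\lambda n})=\inf_{0<\alpha<1<\beta}\frac{\widetilde D_\beta(\rho_1\|\sigma_1)+(\kappa_\alpha+\kappa_\beta)\lambda}{D_{\alpha,z}(\rho_2\|\sigma_2)},\qquad z=\frac{\beta-\alpha}{\beta-1}.\tag{9}$$
*Moreover, the right-hand side is an upper bound on $R_n^*(1-e^{-\lambda n})$ for every $n$.*

*Proof.* See Sec. V D 1.

The next result does the same for the high-error half of [1, Thm. 4].

**Theorem 3 (Moderate deviation rate, high error).** *Assume $V_1>0$, and let $W$ be the variance profile of $(\rho_2,\sigma_2)$. If $\Lambda_n/\log n\to\infty$ and $\Lambda_n/n\to0$, then*
$$R_n^*(1-e^{-\Lambda_n})=\frac{D_1+\sqrt{2\mathcal V\Lambda_n/n}}{D_2}+o\big(\sqrt{\Lambda_n/n}\big),\qquad \mathcal V=\inf_{0<s<1}\Big[\frac{V_1}{1-s}+C\,W(s)\Big].\tag{10}$$

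*Proof.* See Sec. V D 2.

For low errors and a commuting target, put $\zeta=1-(1-\beta)\min\{1,\kappa_\alpha\}$ and define
$$r_0=\inf_{0<\alpha<1}\ \sup_{\alpha\le\beta<1}\frac{D_{\beta,\zeta}(\rho_1\|\sigma_1)-(\kappa_\beta-\kappa_\alpha)\lambda}{D_\alpha(\rho_2\|\sigma_2)},\tag{11}$$
$$r_+=\inf_{0<\mu\le\lambda}\ \sup_{\alpha>1}\frac{u_1(\mu)-\kappa_\alpha\mu}{D_\alpha(\rho_2\|\sigma_2)},\qquad r_-=\inf_{\substack{\mu>0\\ w_1(\mu)\le\lambda}}\ \sup_{\alpha>1}\frac{w_1(\mu)-\kappa_\alpha\mu}{D_\alpha(\sigma_2\|\rho_2)}.\tag{12}$$
We set $r_-=\infty$ if $\rho_1$ or $\rho_2$ is singular, or if no $\mu$ qualifies. Constraints of the type $r_\pm$ already occur in [1]. The new quantity is $r_0$.

**Theorem 4 (Large deviation rate, low error).** *If $[\rho_2,\sigma_2]=0$, then for every source and every $\lambda>0$,*
$$\lim_{n\to\infty}R_n^*(e^{-\lambda n})=\min\{r_0,r_+,r_-\}.$$

*Proof.* See Sec. V D 3.

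### C. Coherent quantum thermodynamics

**Theorem 5.** *If $\sigma_1$ and $\sigma_2$ are Gibbs states at the bath temperature, the rates of Theorems 2 and 3 are attained by thermal operations, under the assumptions of those theorems.*

*Proof.* See Appendix B.

## IV. Discussion and applications

### A. Commuting and pure targets

For a commuting target, $z$ drops out of (9) and $W(s)=V_2/s$. This recovers the formulas of [1], with $\mathcal V=(\sqrt{V_1}+\sqrt{CV_2})^2$.

For a pure $\rho_2$, the function $g(s,t)=\log\operatorname{Tr}\rho_2\sigma_2^t$ does not depend on $s$. In the variables (21) below, the infimum in (9) is then approached as $s\to0$. The denominator becomes $\overline D_{1/\beta}(\rho_2\|\sigma_2)$, in agreement with [6]. Also $W\equiv V_2$, so $\mathcal V=V_1+CV_2$. Thus standard deviations add for a commuting target, whereas variances add for a pure one.

### B. The conjectured bounds

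The upper bound of [1, Thm. 4] is (10) with $(\sqrt{V_1}+\sqrt{CV_2})^2$ in place of $\mathcal V$. Take $s=\sqrt{CV_2}/(\sqrt{V_1}+\sqrt{CV_2})$ and apply Lemma 1. This gives
$$\mathcal V<\big(\sqrt{V_1}+\sqrt{CV_2}\big)^2\qquad\text{whenever }V_1>0\text{ and }[\rho_2,\sigma_2]\ne0 .$$
So Conjecture 10 of [1] fails for every non-commuting target.

At low error it can fail even for a commuting target. For $\lambda<D(\sigma_1\|\rho_1)$, the upper bound of [1, Thm. 5] is the smaller of $r_+$ and
$$\inf_{0<\mu\le\lambda}\ \inf_{0<\alpha<1}\ \sup_{0<\beta<1}\frac{\overline D_\beta(\rho_1\|\sigma_1)-(\kappa_\beta-\kappa_\alpha)\mu}{D_\alpha(\rho_2\|\sigma_2)}.\tag{13}$$
The lower bound stated there replaces $\overline D_\beta$ by the smaller divergence $D_{\beta,\max\{\beta,1-\beta\}}$.

Let the target be a biased bit and its mirror image, and put $d_*=D_{1/2}(\rho_2\|\sigma_2)$. The function $(1-\alpha)D_\alpha(\rho_2\|\sigma_2)$ is concave and symmetric about $1/2$, so $D_\alpha(\rho_2\|\sigma_2)\le(1+\kappa_\alpha)d_*/2$. Let a full-rank source approach two pure states of fidelity $e^{-c}$, where $0<c<\lambda$. Then $r_+$ and $D(\sigma_1\|\rho_1)$ diverge, while $D_{\beta,\max\{\beta,1-\beta\}}\to c\max\{1,\kappa_\beta\}$.

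For any $c'<c$, choose $\beta$ near $0$ when $\mu\ge c'$, and $\beta$ near $1$ otherwise. This shows that both bounds have lower limit at least $2c/d_*$. However, inequality (24) below, with $\alpha=1/2$ and $(A,B,f)=(1,1,F(\rho_1,\sigma_1)^n)$, bounds the true rate by $-\log F(\rho_1,\sigma_1)/d_*\to c/d_*$.

Hence the upper bound is not attained, and the lower bound as stated is too large. The proof in [1] obtains one achievable rate for each of two pinchings. It then exchanges the minimum over $\mu$ with the maximum over pinchings, and only this last step is affected. We do not use it.

## V. Derivations

### A. Hypothesis testing

We need the following known results.

**Lemma 6.** *Let $\sigma>0$, $\mu\ge0$ and $u(\mu)=u(\mu;\rho\|\sigma)$.*

*(a) [17] If tests satisfy $\operatorname{Tr}\rho^{\otimes n}Q_n\ge e^{-n\mu-o(n)}$ along a subsequence, then $\operatorname{Tr}\sigma^{\otimes n}Q_n\ge e^{-nu(\mu)-o(n)}$ along it.*

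*(b) [17] There are tests with $\operatorname{Tr}\rho^{\otimes n}Q_n\ge e^{-n\mu-o(n)}$ and $\operatorname{Tr}\sigma^{\otimes n}Q_n\le e^{-nu(\mu)+o(n)}$.*

*(c) [18] If $\Lambda_n\to\infty$ and $\Lambda_n/n\to0$, there are tests with $\operatorname{Tr}\rho^{\otimes n}Q_n\ge e^{-\Lambda_n}$ and*
$$-\log\operatorname{Tr}\sigma^{\otimes n}Q_n=nD(\rho\|\sigma)+\big(\sqrt{2V(\rho\|\sigma)}+o(1)\big)\sqrt{n\Lambda_n}.$$

By (6), $u$ is concave, continuous and strictly increasing, with $u(0)=D(\rho\|\sigma)$. The function $(\beta-1)\widetilde D_\beta$ is convex in $\beta$ [17]. Taking its perspective shows that $\widetilde D_\beta$ is convex in $\kappa_\beta$, and it is also non-increasing in $\kappa_\beta$. Legendre duality therefore gives
$$\sup_{\mu\ge0}\,[u(\mu)-\kappa_\beta\mu]=\widetilde D_\beta(\rho\|\sigma)\qquad(\beta>1).\tag{14}$$

### B. Overlaps

Call $(A,B,f)\in[0,1]^3$ an *overlap* of $(\rho,\sigma)$ if there are states $\tau,\omega$ with
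$$A\tau\le\rho,\qquad B\omega\le\sigma,\qquad F(\tau,\omega)\ge f .$$
An overlap of a pair is also an overlap of its image under any channel. Overlaps multiply under tensor products.

**Lemma 7 (Reduction to polynomial dimension).** *Let $\rho$ and $\sigma>0$ act on $\mathbb C^d$. Then $(\rho^{\otimes n},\sigma^{\otimes n})$ is exactly interconvertible with a pair*
$$\hat\rho=\sum_iA_i|e_i\rangle\langle e_i|,\qquad\hat\sigma=\sum_jB_j|e'_j\rangle\langle e'_j|>0$$
*in dimension $N\le(n+1)^{d^2}$, written here in eigenbases, with the following properties. Put $f_{ij}=|\langle e_i|e'_j\rangle|^2$. Each $(A_i,B_j,f_{ij})$ is an overlap of $(\rho^{\otimes n},\sigma^{\otimes n})$, and for $s,t>0$ with $s+t\le2$,*
$$\max_{i,j}A_i^sB_j^tf_{ij}\le e^{ng(s,t)}\le N^4\max_{i,j}A_i^sB_j^tf_{ij}.\tag{15}$$

*Proof.* By Schur–Weyl duality, $\rho^{\otimes n}=\bigoplus_\nu\hat\rho_\nu\otimes\iota_\nu$ and $\sigma^{\otimes n}=\bigoplus_\nu\hat\sigma_\nu\otimes\iota_\nu$, where $\iota_\nu$ is maximally mixed on the multiplicity space. There are at most $(n+1)^d$ blocks, and each first factor has dimension at most $(n+1)^{d(d-1)/2}$. Put $\hat\rho=\bigoplus\hat\rho_\nu$ and $\hat\sigma=\bigoplus\hat\sigma_\nu$.

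Measuring $\nu$ and discarding or appending $\iota_\nu$ converts one pair into the other. The triples are overlaps of $(\hat\rho,\hat\sigma)$, and hence of the tensor powers.

The factors $\iota_\nu$ cancel in (5), so $e^{ng(s,t)}=\|\hat\rho^{s/2}\hat\sigma^{t/2}\|^2_{2/(s+t)}$. Between the two eigenbases, the entries of this matrix have squared moduli $A_i^sB_j^tf_{ij}$. Every Schatten norm lies between the largest modulus of an entry and the sum of all the moduli. ∎

Let $\mathcal K(\rho,\sigma)$ be the set of $(a,b,c)\in[0,\infty)^3$ for which $(\rho^{\otimes n},\sigma^{\otimes n})$ has overlaps $(e^{-na-o(n)},e^{-nb-o(n)},e^{-nc-o(n)})$. Splitting the copies into two groups shows that $\mathcal K$ is convex. The single-copy overlap $(1,\lambda_{\min}(\sigma),1)$ gives a point with $a=c=0$.

Any positive overlap $(A,B,f)$ of $k$ copies gives the point $-\frac1k(\log A,\log B,\log f)$. To see this, take tensor powers and use the single-copy overlap on leftover copies. Letting $k\to\infty$ in (15), we obtain
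$$\inf_{\mathcal K}\,(sa+tb+c)\le-g(s,t)\qquad(s,t>0,\ s+t\le2).\tag{16}$$

We turn overlaps into protocols with a test-and-prepare channel, as in [4, 5].

**Lemma 8.** *Let $Q\neq0$ be a test with $P_\rho=\operatorname{Tr}\rho_1^{\otimes n}Q$ and $P_\sigma=\operatorname{Tr}\sigma_1^{\otimes n}Q$. Let $(A,B,f)$ be an overlap of $(\rho_2^{\otimes m},\sigma_2^{\otimes m})$. Then (2) can be satisfied with*
$$1-\epsilon\ge\tfrac14f\min\{A,\ P_\rho,\ P_\rho B/P_\sigma\}.\tag{17}$$

*Proof.* Let $\tau,\omega$ realise the overlap, and put $\theta=\frac12\min\{1,B/P_\sigma\}$. Apply the test $\theta Q$. Prepare $\omega$ if it accepts, and otherwise prepare the state $(\sigma_2^{\otimes m}-\theta P_\sigma\omega)/(1-\theta P_\sigma)$.

This maps $\sigma_1^{\otimes n}$ to $\sigma_2^{\otimes m}$, and $\mathcal E(\rho_1^{\otimes n})\ge\theta P_\rho\,\omega$. By (1),
$$1-T(\mathcal E(\rho_1^{\otimes n}),\rho_2^{\otimes m})\ge\min\{A,\theta P_\rho\}\,(1-T(\tau,\omega)).$$
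Finally, $1-T(\tau,\omega)\ge1-\sqrt{1-f}\ge f/2$ by the Fuchs–van de Graaf inequality. ∎

### C. Truncation and nested tests

The two lemmas of this subsection are needed only at low error. Both use
$$(K+K')H(K+K')^\dagger\le2KHK^\dagger+2K'HK'^\dagger\qquad(H\ge0).\tag{18}$$
The first removes the overlaps that the error can absorb. It truncates eigenvectors, in the spirit of Li [14].

**Lemma 9 (Truncation).** *In the setting of Lemma 7, let $\delta>0$. There is an operator $\tilde\rho\ge0$ such that, for all tests $Q$ and all $s,t\in(0,1]$,*
$$\operatorname{Tr}\hat\rho Q\le2\operatorname{Tr}\tilde\rho Q+6N^3\delta,\qquad\operatorname{Tr}\tilde\rho Q\le2\operatorname{Tr}\hat\rho Q+2N^2\delta,\tag{19}$$
$$\operatorname{Tr}\tilde\rho^{\,s}\hat\sigma^t\le4\sum_{i,j:\,A_if_{ij}>\delta}A_i^sB_j^tf_{ij}.\tag{20}$$

*Proof.* Let $I=\{i:A_i\ge4N^2\delta\}$ and $\rho'=\sum_{i\in I}A_i|e_i\rangle\langle e_i|$. Define
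$$K=\sum_{i\in I,\ j:\,A_if_{ij}\le\delta}|e'_j\rangle\langle e'_j|e_i\rangle\langle e_i|,\qquad G=1-K,\qquad\tilde\rho=G\rho'G^\dagger .$$
We have $\operatorname{Tr}K\rho'K^\dagger\le N^2\delta$ and $\operatorname{Tr}(\hat\rho-\rho')\le4N^3\delta$. Together with (18), this gives (19).

Every term of $K$ has $f_{ij}\le1/(4N^2)$. Hence $\|K\|_2\le1/2$, and $U=G^{-1}/2$ is a contraction. Hansen's inequality [21] states that $U\tilde\rho^{\,s}U^\dagger\le(U\tilde\rho U^\dagger)^s$ for any contraction $U$ and $s\in(0,1]$. So $\tilde\rho^{\,s}\le4G\rho'^sG^\dagger$, and taking the trace against $\hat\sigma^t$ gives (20). ∎

Good tests for different error exponents need not be jointly measurable. A finite, totally ordered family of tests always is. The next lemma builds such a family, close to functions of $\sigma$ at one end and to functions of $\rho$ at the other.

**Lemma 10 (Nested tests).** *Let $\rho\ge0$ and $\sigma>0$ act on $\mathbb C^N$, and let $x_0,y_0>0$ satisfy $\operatorname{Tr}\rho\sigma\le x_0y_0$. There are tests $M_y$ $(0<y\le y_0)$ and $M'_x$ $(0<x\le x_0)$ which together are totally ordered and have the following properties, for all $\gamma\in(0,1]$.*

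*(a) $\operatorname{Tr}\sigma M_y\le Ny$ and $\operatorname{Tr}\rho(1-M_y)\le3y^{-\gamma}\operatorname{Tr}\rho\sigma^\gamma+2Nx_0$.*

*(b) $\operatorname{Tr}\rho(1-M'_x)\le Nx/2$ and $\operatorname{Tr}\sigma M'_x\le14x^{-\gamma}\operatorname{Tr}\rho^\gamma\sigma+6Ny_0$.*

*(c) Let $Q$ be a test. If $\operatorname{Tr}\sigma Q\le y$, then $M_y\ge Q/3$. If $\operatorname{Tr}\rho Q\le x$, then $1-M'_x\ge Q/6$.*

*Proof.* Put $E_\rho=(1+\rho/x_0)^{-1}$ and $E_\sigma=(1+\sigma/y_0)^{-1}$, and define
$$M_y=(1+\sigma/y+E_\rho)^{-1},\qquad1-M'_x=(1+2\rho/x+3E_\sigma)^{-1}.$$

*Order.* The tests $M_y$ increase with $y$, and the tests $M'_x$ increase as $x$ decreases. It remains to show that $M_{y_0}\le M'_{x_0}$. Rescale $\rho$ and $\sigma$ so that $x_0=y_0=1$. The claim is then equivalent to
$$(\sigma+E_\rho)^{-1}\le2\rho+3E_\sigma .$$
The left side is the parallel sum of $\sigma^{-1}$ and $1+\rho$. Its quadratic form at $v$ is the minimum of $\langle v_1,\sigma^{-1}v_1\rangle+\langle v_2,(1+\rho)v_2\rangle$ over $v_1+v_2=v$. Choosing $v_1=\sigma E_\sigma v$ and $v_2=E_\sigma v$ gives
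$$(\sigma+E_\rho)^{-1}\le E_\sigma+E_\sigma\rho E_\sigma .$$
Now $E_\sigma=1-E_\sigma\sigma$, and $\sigma^{1/2}\rho\sigma^{1/2}\le1$ by hypothesis. So (18) yields
$$E_\sigma\rho E_\sigma\le2\rho+2E_\sigma\sigma\rho\sigma E_\sigma\le2\rho+2\sigma E_\sigma^2\le2\rho+2E_\sigma,$$
which proves the claim.

*(a) and (b).* Let $H\ge0$, $0\le E\le k$ and $Z=(1+H)^{-1}$. Then $Z-ZEZ\le(1+H+E)^{-1}\le Z$. By (18), $ZEZ\le2E+2k(1-Z)$. Since $1-Z\le H^\gamma$, we get
$$1-(1+H+E)^{-1}\le(1+2k)H^\gamma+2E .$$
Apply these bounds with $(H,E,k)=(\sigma/y,E_\rho,1)$ and $(2\rho/x,3E_\sigma,3)$. Then use $\operatorname{Tr}HZ\le N$, $\operatorname{Tr}\rho E_\rho\le Nx_0$ and $\operatorname{Tr}\sigma E_\sigma\le Ny_0$.

*(c).* In the first case $Q^{1/2}M_y^{-1}Q^{1/2}\le1+1+1$, which is equivalent to $Q\le3M_y$. In the second case the corresponding bound is $1+2+3$. ∎

### D. Transformation rates

Let $\Delta=\{(s,t):s,t\ge0,\ s+t\le1\}$. Its interior corresponds bijectively to the parameters in (9) through
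$$\alpha=\frac s{s+t},\qquad\beta=\frac{1-s}{1-s-t},\qquad\text{so that}\quad z=\frac1{s+t},\quad\kappa_\alpha=\frac st,\quad\kappa_\beta=\frac{1-s}t.\tag{21}$$

#### 1. Large deviation, high error

*Proof of Theorem 2.* **Optimality.** Suppose that (2) holds. Write $\rho=\rho_2^{\otimes m}$, $\sigma=\sigma_2^{\otimes m}$ and $\tau=\mathcal E(\rho_1^{\otimes n})$. We start from the Chernoff bound $1-T(\rho,\tau)\le\operatorname{Tr}\rho^s\tau^{1-s}$ [19]. As in [4, 6], we split it with Hölder's inequality, here keeping two free parameters:
$$1-\epsilon\le\|\rho^{s/2}\tau^{(1-s)/2}\|_2^2\le\|\rho^{s/2}\sigma^{t/2}\|^2_{\frac2{s+t}}\ \|\sigma^{-t/2}\tau^{(1-s)/2}\|^2_{\frac2{1-s-t}}.$$
The first factor equals $\exp[-mtD_{\alpha,z}(\rho_2\|\sigma_2)]$.

The Araki–Lieb–Thirring inequality [20] states that $\operatorname{Tr}(H^r\tau^rH^r)^{\beta/r}\le\operatorname{Tr}(H\tau H)^\beta$ for $H\ge0$ and $0<r\le1$. Take $r=1-s$ and $H=\sigma^{-t/(2r)}=\sigma^{(1-\beta)/(2\beta)}$. The second factor is then at most $\exp[t\widetilde D_\beta(\tau\|\sigma)]$. By data processing,
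$$m\,D_{\alpha,z}(\rho_2\|\sigma_2)\le n\widetilde D_\beta(\rho_1\|\sigma_1)+\frac1t\log\frac1{1-\epsilon}.\tag{22}$$
Since $1/t=\kappa_\alpha+\kappa_\beta$, this is the claimed bound for every $n$.

**Achievability.** Let $0<R<R'$ lie below the right-hand side of (9), and let $m=\lfloor Rn\rfloor$. Take $(a,b,c)\in\mathcal K=\mathcal K(\rho_2,\sigma_2)$ and $\mu\ge0$. Lemmas 6(b) and 8 give channels with $1-\epsilon\ge e^{-nJ-o(n)}$, where
$$J=Rc+\max\{Ra,\ \mu,\ \mu+Rb-u_1(\mu)\}=\max_{(s,t)\in\Delta}\big[R(sa+tb+c)+(1-s)\mu-tu_1(\mu)\big].$$

The bracket is affine in $(s,t)$, and it is convex and continuous on the convex set $\mathcal K\times[0,\infty)$. Let $\phi(s,t)$ be its infimum over that set. Sion's minimax theorem gives $\inf J=\max_\Delta\phi$.

The function $\phi$ is concave. It is finite because $u_1(\mu)-\mu$ is bounded above. Its maximum therefore equals its supremum over the interior of $\Delta$. There, (14) and (16) give
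$$\phi(s,t)\le t\big[R\,D_{\alpha,z}(\rho_2\|\sigma_2)-\widetilde D_\beta(\rho_1\|\sigma_1)\big]\le\frac R{R'}\,t\big[R'D_{\alpha,z}(\rho_2\|\sigma_2)-\widetilde D_\beta(\rho_1\|\sigma_1)\big]\le\frac R{R'}\lambda .$$
So some choice has $J<\lambda$, and the rate $R$ is achievable for large $n$. ∎

#### 2. Moderate deviation, high error

*Proof of Theorem 3.* Put $\ell_n=\sqrt{\Lambda_n/n}$ and $h(s)=V_1/(1-s)+CW(s)$. Fix $s\in(0,1)$ and $\theta>0$, and let $t=\theta\ell_n$.

**Optimality.** Apply (8) to the target at $(s,t)$ and to the source at $(1,-t/(1-s))$. With the parameters (21), this gives
$$D_{\alpha,z}(\rho_2\|\sigma_2)=D_2-\tfrac12tW(s)+O(t^2),\qquad\widetilde D_\beta(\rho_1\|\sigma_1)=D_1+\frac{tV_1}{2(1-s)}+O(t^2).$$
Inserting these into (22), we find
$$R_n^*(1-e^{-\Lambda_n})\le C+\frac{\ell_n}{D_2}\Big(\frac{\theta h(s)}2+\frac1\theta\Big)+O(\ell_n^2).$$
Now choose $\theta=\sqrt{2/h(s)}$ and take the infimum over $s$.

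**Achievability.** Assume that $h'(s)\ge0$. Let $\Gamma<\theta h(s)$ and $m=\lfloor n(D_1+\Gamma\ell_n)/D_2\rfloor$, so that $m/n\to C>0$. Using the positive overlaps of Lemma 7 for $m$ copies of the target, define on $(0,1)\times(0,\infty)$
$$\Psi_n(s',\theta')=\max_{i,j}\Big[s'\,\frac{\log A_i}{\Lambda_n}+\theta'\,\frac{\log B_j+mD_2}{n\ell_n}+\frac{\log f_{ij}}{\Lambda_n}\Big].$$
Since $\log n=o(\Lambda_n)$, (15) and (8) show that $\Psi_n$ converges pointwise to the smooth function $\Psi(s',\theta')=\frac12C\theta'^2W(s')$.

Let $(A,B,f)$ attain the maximum at $(s,\theta)$. Its coefficients of $s'$ and $\theta'$ form a subgradient of the convex function $\Psi_n$. They lie between one-sided difference quotients of $\Psi_n$, so they converge to $\nabla\Psi(s,\theta)$. Together with $\Psi_n(s,\theta)\to\Psi(s,\theta)$, this gives
$$\frac{\log A}{\Lambda_n}\to\tfrac12C\theta^2W'(s),\qquad\frac{\log B+mD_2}{n\ell_n}\to C\theta W(s),\qquad\frac{\log f}{\Lambda_n}\to-\tfrac12C\theta^2\big(W(s)+sW'(s)\big).$$

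Put $\mu=\theta^2V_1/(2(1-s)^2)$. Lemma 6(c) supplies a test with
$$P_\rho\ge e^{-\mu\Lambda_n},\qquad-\log P_\sigma=nD_1+n\ell_n\Big(\frac{\theta V_1}{1-s}+o(1)\Big).$$
Since $\Gamma<\theta h(s)$, we have $B\ge P_\sigma$ for large $n$. Since $h'(s)\ge0$, we have $A\ge e^{-(\mu+o(1))\Lambda_n}$. Lemma 8 now gives
$$-\frac{\log(1-\epsilon)}{\Lambda_n}\le\mu+\tfrac12C\theta^2\big(W(s)+sW'(s)\big)+o(1)=\tfrac12\theta^2\big(h(s)+sh'(s)\big)+o(1).$$
Hence every $\Gamma<h(s)\sqrt{2/(h(s)+sh'(s))}$ is achievable.

If $h$ has a minimiser in $(0,1)$, this threshold equals $\sqrt{2\mathcal V}$ there. Otherwise, because $h$ is convex and diverges at $1$, it is non-decreasing and tends to $\mathcal V$ as $s\to0$. Then $0\le sh'(s)\le h(2s)-h(s)\to0$, and the threshold again tends to $\sqrt{2\mathcal V}$. ∎

#### 3. Large deviation, low error

*Proof of Theorem 4.* Let $p,q$ be the diagonals of $\rho_2,\sigma_2$ in a common eigenbasis. Put $\epsilon_n=e^{-\lambda n}$ and $m=\lfloor Rn\rfloor$. For $\alpha\in(0,1)$ let $\alpha^*=\max\{\alpha,1-\alpha\}$. The parameters in (11) correspond to $\eta\ge0$ through
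$$\beta=\frac{\alpha+\eta}{1+\eta},\qquad\zeta=\frac{\alpha^*+\eta}{1+\eta}\ge\frac12,\qquad\eta=(1-\alpha)(\kappa_\beta-\kappa_\alpha).\tag{23}$$

For $m$ copies of the target, Lemma 6(a,b) holds with $u$ replaced by
$$u_2^R(\mu)=\inf_{\alpha>1}[RD_\alpha(p\|q)+\kappa_\alpha\mu].$$
If $p$ has full support, define $w_2^R$ by exchanging $p$ and $q$. The two suprema in (12) are the largest $R$ with $u_2^R(\mu)\le u_1(\mu)$ and $w_2^R(\mu)\le w_1(\mu)$, respectively. For smaller $R$ these inequalities are strict.

**Optimality.** Suppose that $R>0$ and that (2) holds with error $\epsilon_n$ for infinitely many $n$. Pull the target tests of Lemma 6(b) back through the channel, and apply Lemma 6(a) to the source. This gives $u_2^R(\mu)\le u_1(\mu)$ for $\mu<\lambda$, and by continuity for $\mu=\lambda$. Thus $R\le r_+$.

If $\rho_1,\rho_2$ have full rank, exchanging the hypotheses gives $\min\{w_2^R(\mu),\lambda\}\le w_1(\mu)$ for all $\mu$. Both functions are continuous and $w_1$ is strictly increasing, so $R\le r_-$.

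For $r_0$, let $\tau,\omega$ realise an overlap $(A,B,f)$ of $(\rho_1^{\otimes n},\sigma_1^{\otimes n})$ with $Af\ge4\epsilon_n$. Let $P_\tau,P_\omega$ be the diagonals of $\mathcal E(\tau),\mathcal E(\omega)$. Then $\sum\sqrt{P_\tau P_\omega}\ge\sqrt f$ and $BP_\omega\le q^{\otimes m}$.

Put $P'=\min\{P_\tau,p^{\otimes m}/A\}$. The error constraint gives $\sum(P_\tau-P')\le\epsilon_n/A\le f/4$. By Cauchy–Schwarz, $\sum\sqrt{P'P_\omega}\ge\sqrt f/2$. Both $P'$ and $P_\omega$ have mass at most one, so Hölder's inequality gives $\sum P'^\alpha P_\omega^{1-\alpha}\ge(\sum\sqrt{P'P_\omega})^{2\alpha^*}$. Therefore
$$e^{-m(1-\alpha)D_\alpha(p\|q)}\ge A^\alpha B^{1-\alpha}(f/4)^{\alpha^*}.\tag{24}$$

It follows that $\alpha a+(1-\alpha)b+\alpha^*c\ge R(1-\alpha)D_\alpha(p\|q)$ at every point of $\mathcal K(\rho_1,\sigma_1)$ with $a+c<\lambda$. This convex set contains a point with $a+c=0$. Hence the inequality extends to $a+c=\lambda$, and Slater's condition holds. So there is a multiplier $\eta\ge0$ such that, on all of $\mathcal K(\rho_1,\sigma_1)$,
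$$(\alpha+\eta)a+(1-\alpha)b+(\alpha^*+\eta)c-\eta\lambda\ge R(1-\alpha)D_\alpha(p\|q).$$
By (16) and (23), the infimum of the left side is at most $(1-\alpha)[D_{\beta,\zeta}(\rho_1\|\sigma_1)-(\kappa_\beta-\kappa_\alpha)\lambda]$. As $\alpha$ was arbitrary, $R\le r_0$.

**Achievability.** Let $0<R<R'<\min\{r_0,r_+,r_-\}$. Replace the source by the pair $(\hat\rho,\hat\sigma)$ of Lemma 7. Take $\tilde\rho$ from Lemma 9 with $\delta=\epsilon_n/(16N^3)$.

For $\alpha\in[0,1]$, let $p_\alpha\propto p^\alpha q^{1-\alpha}$ on the support of $p$. Put $X(\alpha)=D(p_\alpha\|p)$ and $Y(\alpha)=D(p_\alpha\|q)$. We use these standard properties:

- Both functions are continuous, $X$ is non-increasing and $Y$ is non-decreasing.
- $\alpha X(\alpha)+(1-\alpha)Y(\alpha)=(1-\alpha)D_\alpha(p\|q)$.
- $Y>0$ on $(0,1]$, and $Y(1)=D_2$.
- Either $X>0$ on $[0,1)$, or $X\equiv0$ and $Y$ is constant.

*Step 1: moments.* Fix $\alpha\in(0,1)$ and choose $\beta$ for which the ratio in (11) exceeds $R'$. If $A_if_{ij}>\delta$, then (15) and (23) give
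$$A_i^\alpha B_j^{1-\alpha}f_{ij}^{\alpha^*}\le\delta^{-\eta}\big(A_i^\beta B_j^{1-\beta}f_{ij}^\zeta\big)^{1+\eta}\le e^{-nR'(1-\alpha)D_\alpha(p\|q)+o(n)}.$$
With $s=\alpha/\alpha^*$ and $t=(1-\alpha)/\alpha^*$, inequality (20) becomes
$$\operatorname{Tr}\tilde\rho^{\,s}\hat\sigma^t\le e^{-nR'(sX(\alpha)+tY(\alpha))+o(n)}.\tag{25}$$

*Step 2: the tests.* Put
$$y_0=e^{-nR'Y(1/2)},\qquad x_0=\max\{e^{-nR'X(1/2)},\ \operatorname{Tr}\tilde\rho\hat\sigma/y_0\}.$$
By (25) at $\alpha=1/2$, we have $x_0=e^{-nR'X(1/2)+o(n)}$. Apply Lemma 10 to $(\tilde\rho,\hat\sigma)$. The resulting family does not depend on $\alpha$.

For $\alpha\ge1/2$ take $M_y$ with $y=e^{-nR'Y(\alpha)}$ and $\gamma=t$. For $\alpha<1/2$ take $M'_x$ with $x=e^{-nR'X(\alpha)}$ and $\gamma=s$. By (19) and (25), for each $\alpha\in(0,1)$ the family contains a test $M$ with
$$\operatorname{Tr}\hat\rho(1-M)\le e^{-nR'X(\alpha)+o(n)}+\epsilon_n/2,\qquad\operatorname{Tr}\hat\sigma M\le e^{-nR'Y(\alpha)+o(n)}.\tag{26}$$

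If $p$ does not have full support, then $Y(0)>0$ and we need one more test. Take $M=M'_x$ with $x=\min\{x_0,\delta\}$, so that $x\ge e^{-O(n)}$. Use Lemma 10(b) and (25) with a sufficiently small fixed $\alpha$, which makes $\gamma=s$ small. For some $b'>RY(0)$ and all large $n$,
$$\operatorname{Tr}\hat\rho(1-M)\le\epsilon_n,\qquad\operatorname{Tr}\hat\sigma M\le e^{-nb'}.\tag{27}$$

*Step 3: reduction to sets.* Say that a test $M$ *matches* a set $S$ of target strings if
$$\operatorname{Tr}\hat\rho M\ge p^{\otimes m}(S)-\epsilon_n,\qquad\operatorname{Tr}\hat\sigma M\le q^{\otimes m}(S).$$
It suffices to match every $S$ by a member of the family or a multiple of the identity. Indeed, the finitely many members used can be ordered as $M^{(1)}\le\dots\le M^{(k)}$. They are all coarse-grainings of the single measurement
$$\{M^{(1)},\ M^{(2)}-M^{(1)},\ \dots,\ 1-M^{(k)}\}.$$
Its outcome distributions satisfy (3), because randomised tests are mixtures of sets.

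*Step 4: every set is matched.* Suppose that unmatched sets $S_n$ exist for infinitely many $n$. Pass to a subsequence on which $-\frac1n\log$ of the four probabilities
$$p^{\otimes m}(S_n),\qquad p^{\otimes m}(S_n^c),\qquad q^{\otimes m}(S_n),\qquad q^{\otimes m}(S_n^c)$$
converge in $[0,\infty]$, to $\mu$, $a$, $b$ and $\nu$ respectively. In each case below we find a match for large $n$, which is a contradiction.

*Case 1: $\mu>0$.* The zero test does not match, so $\mu\le\lambda$. Lemma 6(a) and $R'<r_+$ give $b\le u_2^{R'}(\mu)<u_1(\mu)$. Choose $\mu'<\mu$ with $u_1(\mu')>u_2^{R'}(\mu)$.

Let $Q$ be the test of Lemma 6(b) for $\mu'$, transferred to $(\hat\rho,\hat\sigma)$, and put $y=\operatorname{Tr}\hat\sigma Q$. Since $u_2^{R'}(\mu)\ge R'Y(1)\ge R'Y(1/2)$, we have $y\le y_0$ for large $n$. By Lemma 10(a,c),
$$\operatorname{Tr}\hat\rho M_y\ge e^{-n\mu'-o(n)},\qquad\operatorname{Tr}\hat\sigma M_y\le e^{-nu_1(\mu')+o(n)}.$$
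So $M_y$ matches $S_n$.

From now on $\mu=0$, so $b\le RY(1)$ by Lemma 6(a). For each $\alpha\in[0,1]$, the distribution $p_\alpha^{\otimes m}$ gives mass at least $1/2$ to $S_n^c$ or to $S_n$ infinitely often. Lemma 6(a) at exponent zero, applied to $(p_\alpha,p)$ on the support of $p$ or to $(p_\alpha,q)$, gives
$$a\le RX(\alpha)\quad\text{or}\quad b\le RY(\alpha).\tag{28}$$

*Case 2: $a<R'X(0)$.* The sets $\{\alpha:a<R'X(\alpha)\}$ and $\{\alpha:b<R'Y(\alpha)\}$ are open in $[0,1]$, and they contain $0$ and $1$ respectively. They cover $[0,1]$ by (28), because $X$ and $Y$ are positive on $(0,1)$. By connectedness they share some $\alpha\in(0,1)$. The test (26) for this $\alpha$ matches $S_n$.

*Case 3: $a\ge R'X(0)$, and $p$ does not have full support.* Here $b\le RY(0)$. This follows from (28) if $X(0)>0$, and from $Y(0)=Y(1)$ otherwise. The test (27) matches $S_n$.

*Case 4: $a\ge R'X(0)$, and $p$ has full support.* The test $q^{\otimes m}(S_n)\cdot1$ would match if $q^{\otimes m}(S_n^c)\le\epsilon_n$, so $\nu\le\lambda$. Lemma 6(a) gives $a\le w_2^R(\nu)$. Since $w_2^R(0)=RD(q\|p)=RX(0)<a$, we have $\nu>0$, and hence $q^{\otimes m}(S_n)\to1$.

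If $\lambda<R'X(0)$, the test (26) with small $\alpha$ matches $S_n$. So assume that $\min\{a,\lambda\}\ge R'X(0)$. We claim that there are $\nu'<\nu$, $a'>\min\{a,\lambda\}$ and tests $Q$ with
$$\operatorname{Tr}\hat\sigma Q\ge e^{-n\nu'-o(n)},\qquad\operatorname{Tr}\hat\rho Q\le e^{-na'}$$
for large $n$. If $\rho_1$ is singular, use the projector onto $\ker\rho_1^{\otimes n}$. Otherwise $R<r_-$ implies $w_1(\nu)>\min\{w_2^R(\nu),\lambda\}\ge\min\{a,\lambda\}$, and the claim follows from continuity of $w_1$ and Lemma 6(b).

Put $x=2\operatorname{Tr}\hat\rho Q+2N^2\delta$. By (19), $\operatorname{Tr}\tilde\rho Q\le x$. Also $x\le x_0$ for large $n$, because $x_0\ge e^{-nR'X(0)}$. Lemma 10(b,c) and (19) now give, for large $n$,
$$\operatorname{Tr}\hat\sigma(1-M'_x)\ge\tfrac16\operatorname{Tr}\hat\sigma Q\ge q^{\otimes m}(S_n^c),$$
$$\operatorname{Tr}\hat\rho(1-M'_x)\le Nx+6N^3\delta\le2Ne^{-na'}+\epsilon_n/2\le p^{\otimes m}(S_n^c)+\epsilon_n .$$
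So $M'_x$ matches $S_n$.

All sets are therefore matched for large $n$, and the rate $R$ is achievable. ∎

## VI. Conclusions and outlook

For full-rank $\sigma_1,\sigma_2$, we have found the high-error large deviation rate for all dichotomies, and the high-error moderate deviation expansion whenever $V_1>0$. We have also found the low-error large deviation rate for all commuting targets. The large deviation formulas use $\alpha$-$z$ divergences with $z>1$ at high error and $z\le1$ at low error. Comparing the binary testing performance of source and target does not in general give the optimal rate.

Small errors with a non-commuting target are not covered by our results. Roy [22] has constructed additive, monotone Rényi divergences that distinguish a dichotomy from its transpose, which no $\alpha$-$z$ divergence does. These obstruct exact conversion, so a general low-error formula may need them. We also leave open the optimal low-error rate under thermal operations, since the tests of Lemma 10 need not commute with the Gibbs state.

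## Appendix A: Proof of Lemma 1

Let $H=\log\sigma$, and let $H_0$ be its diagonal part in the eigenbasis of $\rho$. The operators $Z_t=\rho^{s/2}e^{tH}\rho^{s/2}$ and $Z_t^0=\rho^{s/2}e^{tH_0}\rho^{s/2}$ are positive definite on the support of $\rho$. All traces below are therefore analytic in $t$.

Second-order perturbation theory gives, locally uniformly in $z>0$,
$$\operatorname{Tr}Z_t^z-\operatorname{Tr}(Z_t^0)^z=\frac{zt^2}2\sum_{i\ne j,\ \pi_i>0}|H_{ij}|^2\Big[\pi_i^{sz}+\frac{\pi_i^{sz}\pi_j^s-\pi_i^s\pi_j^{sz}}{\pi_i^s-\pi_j^s}\Big]+O(t^3),$$
where the quotient is read as a limit if $\pi_i=\pi_j$. Set $z=1/(s+t)$ and symmetrise in $i,j$. The right-hand side becomes
$$\frac{t^2}{2s}\sum_{i\ne j}k_s(\pi_i,\pi_j)|L_{ij}|^2+O(t^3).$$

The diagonal part is a classical cumulant generating function:
$$(s+t)\log\operatorname{Tr}(Z_t^0)^{\frac1{s+t}}=(s+t)\log\sum_{\pi_i>0}\pi_i\,e^{-\frac t{s+t}(\log\pi_i-H_{ii})}=-tD(\rho\|\sigma)+\frac{t^2}{2s}\sum_i\pi_iL_{ii}^2+O(t^3).$$
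Both traces are $1+O(t)$, so combining the two contributions proves (8).

For distinct $x,y>0$ we have $k_s(x,y)=\frac{|x-y|}2\coth\big(\frac s2|\log\frac xy|\big)$, while $k_s(x,0)=x/2$ and $k_s(x,x)=x/s$. All of these are smooth and convex in $s$. Since $k_1(x,y)=(x+y)/2$, we get $W(1)=V(\rho\|\sigma)$.

Finally, $s\,k_s(x,y)$ is constant in $s$ if $x=y$, and strictly increasing otherwise. So $sW(s)\le W(1)$ for $s<1$. Equality holds exactly when $H_{ij}=0$ whenever $\pi_i\ne\pi_j$, that is, when $[\rho,\sigma]=0$. ∎

## Appendix B: Proof of Theorem 5

In the setting of Theorem 2, put $\Lambda_n=\lambda n$. Both achievability proofs produce Gibbs-preserving channels $\mathcal E$ with
$$1-T(\mathcal E(\rho_1^{\otimes n}),\rho_2^{\otimes m})\ge e^{-(1-c)\Lambda_n}$$
for some $c>0$ and all large $n$.

Let $\mathcal P_1$ and $\mathcal P_2$ be the pinchings onto the eigenspaces of $\sigma_1^{\otimes n}$ and $\sigma_2^{\otimes m}$. The numbers $k_1,k_2$ of these eigenspaces are polynomial in $n$. By the pinching inequality,
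$$\omega:=\mathcal P_2\circ\mathcal E\circ\mathcal P_1(\rho_1^{\otimes n})\ge\frac{\mathcal E(\rho_1^{\otimes n})}{k_1k_2}.$$
Since $\log n=o(\Lambda_n)$, equation (1) gives $1-T(\omega,\rho_2^{\otimes m})>e^{-\Lambda_n}$ for large $n$.

The map $\mathcal P_1$ is a thermal operation. The Gibbs-preserving map $\mathcal P_2\circ\mathcal E$ takes $\mathcal P_1(\rho_1^{\otimes n})$ to $\omega$, and both states commute with their Gibbs states. By [8], a thermal operation performs this transition to any desired accuracy. The strict inequality above absorbs the remaining error. ∎
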